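# Optimal Decentralized List Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $k$ agents receives a conditionally independent observation of a vector in $\mathbb R^d$ and outputs one candidate. The loss is the squared error of the best candidate. Zlatanov, Gohari, Shahrivari and Rudakov proved lower bounds of order $k^{-2/d}$ for this problem. They left open the optimal rules, the exact distortion, and the comparison of constants with a $k$-list built from one observation. We answer these questions at leading order in $k$, without smoothness or boundedness assumptions on the densities. The optimal distortion, multiplied by $k^{2/d}$, converges to a variational constant that involves quantization with unreliable points. For $d=1$ we solve this quantization problem: a point present with probability $p$ is worth exactly $p/\sqrt{6-6p+p^2}$ reliable points. We deduce that the worst-case limiting ratio of decentralized to centralized distortion over scalar models is $1/\ln^2(1+\sqrt{2/3})\approx2.807$. We also find the exact constant when all agents share one rule. In the isotropic Gaussian model an explicit linear rule, different from the MMSE rule, attains that constant. At high signal-to-noise ratio, optimally designed agents strictly outperform the centralized list in every dimension.

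## I. Introduction

A list estimator returns $k$ candidates for an unknown vector $X\in\mathbb R^d$ and is charged the squared error of the nearest one. Zlatanov, Gohari, Shahrivari and Rudakov [1] compared two ways to produce the candidates. A centralized estimator computes all of them from one observation $Y$, and its optimal distortion is asymptotic to $\kappa_1k^{-2/d}$, with $\kappa_1$ given by Zador's formula. In a decentralized system, each of $k$ agents computes one candidate from its own observation.

On the decentralized side, the general results of [1] are lower bounds. They cover the minimum mean-squared error (MMSE) rule [1, Theorem 2] and, through

$$
D_{\rm opt}(k)\ge \frac d{d+2}\,(kV_d\overline M)^{-2/d},\qquad \overline M=\mathbb E\Big[\operatorname*{ess\,sup}_x f_{X|Y}(x|Y)\Big], \tag{1}
$$

the best choice of local rules [1, Proposition 1]. Here $V_d$ is the volume of the unit ball. These bounds limit the exponent, but they do not say which architecture is better when the exponents agree. This paper determines the leading constant of $D_{\rm opt}(k)$.

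### A. Choice of benchmark

We keep the metric of [1] and optimize over the local rules. An agent that outputs a fixed point whenever its observation lies in a region $A$ places a candidate there with probability $\mathbb P[Y\in A\mid X]$. Small regions let the agents follow their observations closely, but the candidates then scatter like a Poisson process. Large regions use the observations less efficiently, but let the candidates form a regular pattern. The optimal design balances the two effects.

### B. Contributions

**(1) Exact asymptotics.** We prove that $k^{2/d}D_{\rm opt}(k)$ converges and give a variational formula for the limit (Theorem 1).

**(2) The scalar case.** For $d=1$ we evaluate the geometric part of that formula in closed form (Theorem 2). The key step is a sharp inequality for points with unequal failure probabilities.

**(3) Common rules.** We find the exact constant for the best rule shared by all agents (Theorem 3).

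**(4) Comparison of constants.** Asymptotically, decentralization costs at most a factor $\Gamma(2+2/d)$, and it can gain an arbitrarily large factor. For $d=1$ we find the exact worst-case factor (Theorem 4).

**(5) Gaussian models.** We identify an asymptotically optimal common rule at every signal-to-noise ratio (SNR). For $d=1$, staggered uniform quantizers are optimal among all designs in the high-SNR limit (Propositions 1 and 2).

These results are asymptotic, so they do not replace the bounds of [1] at a fixed $k$.

### C. Related works

The closest work is [1]. Merhav [2] subsequently derived entropy-power, Ziv–Zakai-type and minimax lower bounds for the centralized problem.

We use the high-rate theory of Zador [3] and Graf and Luschgy [4], including their method of localizing to cubes. The constant $H_d$ below and the asymptotics of i.i.d. codebooks are classical [3]–[5]. Goyal [6] studied scalar quantizers with random thresholds and offsets.

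Frasca et al. [7] considered unreliable sensors on a line, with equal failure probabilities and a maximum-distance cost. Unequal failure probabilities appear in facility location [8]. Rowan, Phan and Khisti [9] observed a related tradeoff between codebook diversity and channel diversity when one of several decoders must succeed. The construction in Theorem 4(b) uses the Poisson functional representation of Li and El Gamal [10]; see also [11].

### D. Notation

We write $\|\cdot\|$ for the Euclidean norm, $|B|$ for Lebesgue measure, and $\delta_p$ for a unit mass at $p$. Set

$$
s=\frac2d,\qquad H_d=\Gamma(1+s)V_d^{-s},\qquad 0^{-s}=\infty,\qquad \infty^{-s}=0 .
$$

When a partition into cubes is fixed, $\bar h(x)$ is the mean of a function $h$ over the cube containing $x$.

### E. Paper structure

Section II defines the distortions. Section III states the main results, Section IV treats Gaussian models, and Section V concludes. The longer proofs are in the appendices.

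## II. Problem Formulation and Distortion Definitions

A *model* is a prior and an observation law satisfying the following two assumptions, which hold throughout.

1. $X$ has a density $f$, and $\mathbb E\|X\|^{2+\delta}<\infty$ for some $\delta>0$.
2. Given $X=x$, the observations $Y,Y_1,Y_2,\dots$ are i.i.d. with law $P_x$ on a Euclidean space. This law has a jointly measurable density $f(y|x)$ with respect to a $\sigma$-finite Borel measure $\mu$.

We control tails with the following standard construction. For $n\ge2^d$ there is a set $S_n$ of at most $n$ points such that

$$
\operatorname{dist}(x,S_n)^2\le C_{d,\delta}\,n^{-s}(1+\|x\|)^{2+\delta}\quad\text{for all }x. \tag{2}
$$

To obtain it, let $\phi(t)=1-(1+t)^{-\delta/2}$ and $N=\lfloor n^{1/d}/2\rfloor$. In each coordinate use the levels $\pm\phi^{-1}(j/N)$, $0\le j<N$. Rounding $t$ toward zero then costs at most $1/(N\phi'(|t|))$.

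We also fix the probability density $q_0(x)\propto(1+\|x\|)^{-d(1+\delta/2)}$. It satisfies $\mathbb E[q_0(X)^{-s}]<\infty$.

### A. Centralized $k$-list estimation

Let $D_1(k)=\inf_{g_1,\dots,g_k}\mathbb E\min_i\|X-g_i(Y)\|^2$.

Zador's theorem [4, Theorem 6.2] applies to any density $h$ with a finite moment of order $2+\delta$. It states that $k^s$ times the optimal $k$-point distortion tends to $G_d(\int h^{d/(d+2)})^{1+s}$. The constant $G_d$ is the infimum over $k$ of this normalized distortion for the uniform law on the unit cube. The ball bound [3] is $G_d\ge\frac d{d+2}V_d^{-s}$, and it gives

$$
H_d/G_d\le\Gamma(2+s). \tag{3}
$$

By [1, Theorem 1],

$$
k^sD_1(k)\to\kappa_1:=G_d\,\mathbb E[\mathcal J(Y)]\in(0,\infty),\qquad \mathcal J(y)=\Big(\int f_{X|Y}(x|y)^{\frac d{d+2}}dx\Big)^{1+s}.
$$

The smoothness assumed there is not needed, because Zador's theorem applies to almost every posterior and (2) supplies an integrable majorant.

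### B. Decentralized estimation

Define

$$
D_{\rm opt}(k)=\inf_{g_1,\dots,g_k}\mathbb E\min_i\|X-g_i(Y_i)\|^2,\qquad
D_{\rm com}(k)=\inf_g\mathbb E\min_i\|X-g(Y_i,U_i)\|^2,
$$

where the $U_i$ are independent uniform seeds. All rules may depend on $k$. Private or shared seeds would not lower $D_{\rm opt}$, since one can condition on them. If $D_2$ denotes the distortion of the MMSE benchmark of [1], then $D_{\rm opt}\le D_{\rm com}\le D_2$.

## III. Main Results in General Dimension

### A. Arbitrary local rules

A *site* is a location $z_j$ with a *reliability* $p_j\in[0,1]$. Sites are active independently, with probabilities $p_j$. For a finite configuration of sites, the expected squared distance from $x$ to the nearest active site, truncated at $R^2$, is

$$
\ell_R(x)=\int_0^R2r\prod_{j:\|z_j-x\|\le r}(1-p_j)\,dr. \tag{4}
$$

A *profile* is a finite sum $\nu=\sum_an_a\delta_{p_a}$ with $n_a\ge0$. It allows $n_a$ sites of reliability $p_a$ per unit volume. Its *mass* is $m(\nu)=\sum_an_ap_a$. Define

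$$
\Psi_R(\nu)=\inf L^{-d}\int_{[0,L]^d}\ell_R(x)\,dx,\qquad \Psi(\nu)=\sup_R\Psi_R(\nu).
$$

The infimum is over $L>0$ and configurations in $[0,L]^d$ with at most $L^d\nu(\{p\})$ sites of each reliability $p$. The function $\Psi$ depends only on the dimension.

A *plan* consists of finitely many types $\tau$ with probabilities $\pi_\tau$. Each type has finitely many disjoint observation regions $A_{\tau j}$. Each region has a function $q_{\tau j}\ge0$ on $\mathbb R^d$ with $\int q_{\tau j}\le1$, which describes where agents of that type place the output for that region. The profile of the plan at $x$ is

$$
\nu_x=\sum_{\tau,j}\pi_\tau\,q_{\tau j}(x)\,\delta_{P_x(A_{\tau j})}.
$$

A finite mixture of plans is a plan, and its profile is the mixture of the profiles.

**Theorem 1.** *For every model,*

$$
\lim_{k\to\infty}k^{2/d}D_{\rm opt}(k)=\kappa:=\inf_{\rm plans}\mathbb E[\Psi(\nu_X)]<\infty .
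$$

*Proof.* See Appendix B, which also constructs rules from any given plan. ∎

### B. Scalar specialization

Let

$$
c(p)=\frac p{\sqrt{6-6p+p^2}} .
$$

With $S=6-6p+p^2$, we have $c'=(6-3p)S^{-3/2}$ and $c''=3(12-9p+2p^2)S^{-5/2}$. Thus $c$ is increasing, convex and $3$-Lipschitz on $[0,1]$, with $c(0)=0$ and $c(1)=1$.

**Lemma 1.** *Place sites of reliabilities $p_1,\dots,p_n$ anywhere in $[0,L]$, and add sites of reliability one at $0$ and $L$. Let $Q$ be the sum of the cubes of the gaps between consecutive active sites. Then*

$$
\mathbb E[Q]\ge \frac{L^3}{\big(1+\sum_jc(p_j)\big)^2}.
$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *For $d=1$, $\Psi(\nu)=\frac1{12}(\int c\,d\nu)^{-2}$. Consequently,*

$$
\lim_{k\to\infty}k^2D_{\rm opt}(k)=\frac1{12}\inf_{\rm plans}\mathbb E\Big[\Big(\sum_{\tau,j}\pi_\tau q_{\tau j}(X)\,c\big(P_X(A_{\tau j})\big)\Big)^{-2}\Big]. \tag{5}
$$

*Proof.* Let $\rho=\int c\,d\nu$. To an admissible configuration in $[0,L]$, add reliable sites at $0$, at $L$, and at the multiples of $R$ between them. Every point is now within $R$ of an active site, and a gap of length $h$ contributes $h^3/12$ to the integrated squared distance. By Lemma 1, the original configuration satisfies

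$$
\int_0^L\ell_R\ge\frac{L^3}{12(1+\rho L+L/R)^2}.
$$

Let $L\to\infty$, using Lemma 2(a) in Appendix A, and then let $R\to\infty$. This gives $\Psi(\nu)\ge1/(12\rho^2)$.

For the reverse bound, consider sites of reliability $p>0$ on $h\mathbb Z$. The gaps have the law of $hN$, where $N$ is geometric with $\mathbb EN=1/p$ and $\mathbb EN^3=(6-6p+p^2)/p^3$. The expected squared distance, averaged over a period, is therefore

$$
\frac{h^2\,\mathbb EN^3}{12\,\mathbb EN}=\frac{h^2}{12\,c(p)^2}. \tag{6}
$$

If $\rho>0$, cut $[0,L]$ into intervals of lengths $Ln_ac(p_a)/\rho$. Fill interval $a$ with sites of reliability $p_a$ at spacing $c(p_a)/\rho$. This uses at most $n_aL+O(1)$ such sites. By (6), the mean of $\ell_R$ is at most $1/(12\rho^2)+o(1)$. Lemma 2(a) completes the proof. ∎

Jensen's inequality in (5) gives a converse that we use twice:

$$
\kappa\ge\frac1{12\,\Pi^2},\qquad \Pi=\sup\sum_jf(x_j)\,c\big(P_{x_j}(A_j)\big). \tag{7}
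$$

The supremum is over finite families of points $x_j$ and disjoint regions $A_j$.

### C. A common local rule

A *kernel* is a jointly measurable function $q(x|y)$ that is a probability density in $x$ for each $y$. Put

$$
\rho_q(x)=\int q(x|y)\,P_x(dy),\qquad K=\inf_q\mathbb E[\rho_q(X)^{-s}].
$$

**Theorem 3.** *For every model,*

$$
\lim_{k\to\infty}k^{2/d}D_{\rm com}(k)=H_dK\qquad\text{and}\qquad G_dK\le\kappa\le H_dK .
$$

*Proof.* See Appendix D. ∎

By (3), the ratio of the two bounds on $\kappa$ tends to one as $d\to\infty$. Also, $\mathbb E\rho_q(X)=\mathbb E\,q(X|Y)\le\overline M$, so Jensen's inequality gives $K\ge\overline M^{-s}$. The constant in (1) is thus the last term of the chain

$$
\kappa\ge G_dK\ge G_d\overline M^{-s}\ge\frac d{d+2}(V_d\overline M)^{-s}.
$$

### D. Constant-level comparison

**Theorem 4.**

*(a) Every model satisfies $\kappa\le H_dK\le\Gamma(2+2/d)\,\kappa_1$. In each dimension, the infimum of $\kappa/\kappa_1$ over models is zero.*

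*(b) For $d=1$,*

$$
\sup_{\rm models}\ \lim_{k\to\infty}\frac{D_{\rm opt}(k)}{D_1(k)}=\frac1{\ln^2\big(1+\sqrt{2/3}\big)}\approx2.807 .
$$

*Proof.* The kernel $q(x|y)\propto f_{X|Y}(x|y)^{d/(d+2)}$ satisfies

$$
\mathbb E[q(X|Y)^{-s}]=\mathbb E[\mathcal J(Y)]. \tag{8}
$$

Since $\rho_q(X)=\mathbb E[q(X|Y)\mid X]$, Jensen's inequality gives $K\le\mathbb E[\mathcal J(Y)]$. The bounds in (a) now follow from Theorem 3 and (3).

Next, let $X$ be uniform on a unit cube that is cut into $n$ parts of equal volume. Let $Y$ reveal the part with probability $1/2$, and be an erasure otherwise. Then $\kappa_1\ge G_d/2$. The posterior, used as a kernel, has $\rho_q(X)\ge n/2$, so $\kappa\le H_d(n/2)^{-s}\to0$.

Part (b) is proved in Appendix E. ∎

*Remark 1.* The exponent gap found in [1] for vanishing error densities is caused by the MMSE rule. By part (a), a suitable common rule always comes within a dimension-dependent factor of the centralized list.

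## IV. Specializations and Examples

### A. Isotropic additive Gaussian model

Let $X\sim\mathcal N(0,\sigma_X^2I)$ and $Y_i=X+N_i$, with independent noises $N_i\sim\mathcal N(0,\sigma^2I)$. Write $\gamma=\sigma_X^2/\sigma^2$. From [1, Section IV],

$$
\kappa_1=2\pi\sigma^2G_d\,\frac\gamma{1+\gamma}\,(1+s)^{1+1/s}. \tag{9}
$$

For $u>0$ define

$$
K(u)=\frac{2\pi\sigma^2}{(1+u)^2\,(1-s\gamma u^2)^{d/2}}\quad\text{if }s\gamma u^2<1,
$$

and $K(u)=\infty$ otherwise.

**Proposition 1.** *For the common rule $g(y)=y/(1+u)$, the distortion multiplied by $k^s$ tends to $H_dK(u)$. Moreover, $K=K(u_*)$, where $u_*$ is the positive root of*

$$
\gamma u+(1+s)\gamma u^2=1 .
$$

*Hence $y/(1+u_*)$ is asymptotically optimal among all common rules.*

*Proof.* The error of agent $i$ is $\frac\sigma{1+u}(\xi-Z_i)$, where $\xi=uX/\sigma\sim\mathcal N(0,\gamma u^2I)$ and $Z_i=N_i/\sigma$. Condition on $\xi$ and apply Lemma 3 in Appendix D. If $s\gamma u^2<1$, its majorant is a multiple of $e^{s(1+\|\xi\|)^2/2}$, which is integrable. The limit is then

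$$
H_d\,\frac{2\pi\sigma^2}{(1+u)^2}\,\mathbb E\,e^{s\|\xi\|^2/2}=H_dK(u).
$$

Otherwise Fatou's lemma gives an infinite limit. By Theorem 3, $K\le K(u_*)<\infty$.

Now take $u=u_*$ and $\rho_*(x)=(1+u)^df((1+u)x\,|\,x)$, so that $\mathbb E[\rho_*(X)^{-s}]=K(u_*)$. The equation for $u_*$ gives

$$
\lambda(x):=f(x)\rho_*(x)^{-1-s}\propto e^{-u\|x\|^2/(2\sigma^2)}.
$$

Thus $\lambda(x)f(y|x)$ is maximized at $x=y/(1+u)$. For every kernel $q$,

$$
\int\lambda\rho_q\le\int\max_x\lambda(x)f(y|x)\,dy=\int\lambda\rho_* .
$$

By convexity, $\mathbb E[\rho_q(X)^{-s}]\ge K(u_*)-s\int\lambda(\rho_q-\rho_*)\ge K(u_*)$. ∎

The proposition has three consequences.

- **MMSE benchmark.** The MMSE rule has $u=1/\gamma>u_*$, so $k^sD_2(k)\to H_dK(1/\gamma)$. It attains the order $k^{-2/d}$ if and only if $\gamma>2/d$.
- **High SNR.** As $\gamma\to\infty$, $K/\sigma^2\to2\pi$. Since $(1+s)^{1+1/s}>e$, equations (3) and (9) give $\limsup_{\gamma\to\infty}\kappa/\kappa_1\le2/e$ for every $d\ge2$.
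- **High dimension.** Fix $\gamma$, and let $a\in(0,1)$ solve $a^2=\gamma(1-a)$. As $d\to\infty$, we have $1/(1+u_*)\to a$ and $K\to2\pi\sigma^2a^2e^{1-a}$. Theorem 3 then gives $\kappa/\kappa_1\to(1-a+a^2)e^{-a}<1$.

### B. Scalar Gaussian specialization

Let $\Phi$ be the standard normal distribution function, and set

$$
C(t)=\frac{t^2}{3\,c(2\Phi(t)-1)^2},\qquad C_*=\min_{t>0}C(t).
$$

The minimum exists because $C(0+)=\pi$, $C(\infty)=\infty$ and $C(3/2)<1.552$. Numerically, $C_*\approx1.5505$, attained near $t=1.47$.

**Proposition 2.** *Let $d=1$ and $\Delta=2t\sigma$. If agent $i$ rounds $Y_i$ to the nearest point of $\Delta(\mathbb Z+i/k)$, then $k^2$ times the distortion tends to $C(t)\sigma^2$. Thus $\kappa\le C_*\sigma^2$ at every SNR. Moreover, $\kappa/\sigma^2\to C_*$ as $\gamma\to\infty$.*

*Proof.* Condition on $X=x$. The points $z\in(\Delta/k)\mathbb Z$ with $|z-x|<\Delta/2$ belong to distinct agents. They are therefore output independently, with probabilities $\mathbb P[|x+N_1-z|<\Delta/2]$. These probabilities are bounded away from zero and tend to $p=2\Phi(t)-1$ as $z-x\to0$.

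Hence $k$ times the smallest error has a uniformly exponential tail up to $k\Delta/2$. The remaining range contributes $o(1)$ by Cauchy–Schwarz, since the error is at most $|N_1|+\Delta/2$. So $k^2$ times the conditional distortion is $\Delta^2\ell(kx/\Delta)+o(1)$, uniformly in $x$. Here $\ell$ is the continuous periodic expected squared distance for sites of reliability $p$ on $\mathbb Z$. The fractional part of $kX/\Delta$ tends to the uniform law, so (6) gives the first claim.

For the converse, a set $A$ of measure $2t\sigma$ has $P_x(A)\le2\Phi(t)-1$. Thus $c(P_x(A))\le|A|/(\sigma\sqrt{12C_*})$. Apply this in (7) to $A_j\cap[x_j-\eta,x_j+\eta]$, and use the Lipschitz bound for the rest of $A_j$. Since the regions are disjoint,

$$
\Pi\le\frac1{\sigma\sqrt{12C_*}}\int\sup_{|x-y|\le\eta}f(x)\,dy+3\int\sup_{|x-y|>\eta}f(x)f(y|x)\,dy .
$$

By scaling we may fix $\sigma_X$ and let $\sigma\to0$. For $\sigma\le\eta$, the second integral is at most its finite value at $\sigma=\eta$. The first integral tends to one as $\eta\to0$. Hence $\limsup\sigma\Pi\le(12C_*)^{-1/2}$, and (7) finishes the proof. ∎

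Here $\kappa_1=\frac{\sqrt3\pi}2\sigma^2\frac\gamma{1+\gamma}$, which exceeds $1.554\,\sigma^2$ when $\gamma\ge4/3$. Staggered quantizers therefore beat the centralized list throughout that range. The high-SNR coefficients of $\sigma^2/k^2$ are as follows.

| Quantity | Coefficient |
|---|---|
| Lower bound (1), from [1] | $\pi/6\approx0.52$ |
| Optimal decentralized design | $C_*\approx1.55$ |
| Centralized list | $\sqrt3\pi/2\approx2.72$ |
| Best common rule | $\pi\approx3.14$ |

## V. Conclusion

We determined the leading-order distortion of decentralized list estimation, both for arbitrary rules and for a common rule. Neither architecture dominates the other. The centralized advantage is bounded, with the exact bound given for $d=1$ by Theorem 4, whereas the decentralized advantage is unbounded.

For $d\ge2$ we have not evaluated $\Psi$ in closed form. Doing so would include finding Zador's constant $G_d=\Psi(\delta_1)$. The exact worst-case ratio for $d\ge2$ and the optimal rules at finite $k$ also remain open.

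## Appendix A. Properties of $\Psi_R$

Let $h_R(m)=\int_0^R2re^{-mV_dr^d}dr$, so that $h_\infty(m)=H_dm^{-s}$.

**Lemma 2.** *Let $\nu=\sum_an_a\delta_{p_a}$ and $\alpha,\beta,\beta'$ be profiles, and let $0<\varepsilon<1$.*

*(a) Suppose $N_a(L)/L^d\to n_a$ as $L\to\infty$. The least mean of $\ell_R$ over $[0,L]^d$, using $N_a(L)$ sites of reliability $p_a$ for each $a$, tends to $\Psi_R(\nu)$.*

*(b) $\Psi_R$ is nonincreasing and convex. For $0<t\le1$ we have $\Psi_R(t\nu)\le t^{-s}\Psi_R(\nu)$. Also,*

$$
\Big|\Psi_R(\nu)-\Psi_R\Big(\sum_an_a'\delta_{p_a'}\Big)\Big|\le V_dR^{d+2}\sum_a\big(|n_a-n_a'|+n_a|p_a-p_a'|\big).
$$

*(c) If $R^2=dn^{-s}$, then $\Psi(\nu+n\delta_1)\le\Psi_R(\nu)$.*

*(d) If $\beta$ is supported on $[0,\varepsilon]$ and $m(\beta')=m(\beta)$, then $\Psi_R(\alpha+\beta')\le\Psi_R(\alpha+\beta)+\varepsilon R^2$.*

*(e) $\Psi_R(\nu)\le h_R(m(\nu))$. If $\nu$ is supported on $[0,\varepsilon]$, then also $\Psi_R(\nu)\ge h_R(m(\nu))-\varepsilon R^2$.*

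*(f) $\Psi(\nu)\ge G_d\,m(\nu)^{-s}$.*

*Proof.* By (4), changing one reliability by $t$ changes $\int\ell_R$ by at most $V_dR^{d+2}|t|$. This includes adding or deleting a site, so $o(L^d)$ sites do not affect any limit.

(a) The lower bound now follows from the definition. For the upper bound, tile all but $o(L^d)$ of the cube with copies of a fixed nearly optimal configuration.

(b) Monotonicity is immediate. The Lipschitz bound follows from (a) and the opening observation. For convexity, cut a cube into many large subcubes and use the two profiles in the required proportions of them. For scaling, dilate a configuration by $t^{-1/d}$.

(c) Add reliable sites on the grid $n^{-1/d}\mathbb Z^d$ to an optimal configuration in a large cube. This adds $(n+o(1))L^d$ sites and puts one within distance $R$ of every point. The new untruncated loss is then at most the old $\ell_R$.

(d) If reliabilities $p_j\le\varepsilon$ have sum $t$, then

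$$
\prod_j(1-p_j)\ge e^{-t/(1-\varepsilon)}\ge e^{-t}-\varepsilon, \tag{10}
$$

where the last step follows from Bernoulli's inequality. We may assume $m(\beta)>0$. Take an optimal configuration for $\alpha+\beta$ in a large cube, with site counts rounded down. Replace its $\beta$-sites by $\beta'$-sites, with counts rounded up. Put each new site, independently, at the location of a removed site chosen with probability proportional to its reliability.

Suppose the removed sites in a ball had total reliability $t$. The new sites leave that ball without an active site with probability at most $e^{-t}$. Comparing with (10) in (4), and applying (a), proves the claim.

(e) For the upper bound, place the sites independently and uniformly and use $1-t\le e^{-t}$. For the lower bound, the total reliability within distance $r$ of $x$ has mean at most $m(\nu)V_dr^d$ over the cube. Apply (10) and Jensen's inequality.

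(f) Use the augmented configuration from (c). If $N$ sites are active, the mean squared distance is at least $G_dL^2N^{-s}$. Since $\mathbb EN\le(m(\nu)+n+o(1))L^d$, Jensen's inequality gives $\Psi_R(\nu)\ge G_d(m(\nu)+n)^{-s}$. Let $R\to\infty$, so that $n\to0$. ∎

## Appendix B. Proof of Theorem 1

Define

$$
T_R(k)=\inf_{g_1,\dots,g_k}\mathbb E\min\Big\{R^2,\ k^s\min_i\|X-g_i(Y_i)\|^2\Big\},\qquad \kappa_R=\inf_{\rm plans}\mathbb E[\Psi_R(\nu_X)].
$$

For given rules, the conditional truncated loss at $X=x$ is

$$
e(x)=\int_0^R2r\prod_i\Big(1-P_x\big[\|g_i(Y)-x\|\le rk^{-1/d}\big]\Big)dr. \tag{11}
$$

We use the telescoping inequality

$$
\prod_i(1-a_i)\ge\prod_i(1-b_i)-\sum_i(a_i-b_i)_+,\qquad a_i,b_i\in[0,1]. \tag{12}
$$

We first show that $T_R(k)\to\kappa_R$, and then remove the truncation.

### A. Achievability

Fix a plan with at most $J$ regions per type. Write $a=(\tau,j)$ and $p_a(x)=P_x(A_a)$. Partition $\mathbb R^d$ into dyadic cubes of side $2^{-n}$, and let $\Omega_n=[-2^n,2^n)^d$. Give type $\tau$ to $\lfloor k\pi_\tau\rfloor$ agents.

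In each cube $B\subset\Omega_n$, place $\lfloor\lfloor k\pi_\tau\rfloor\int_Bq_a\rfloor$ sites of class $a$. Choose their positions to minimize the mean of $\ell_R$ after dilation by $k^{1/d}$, with class $a$ given reliability $\bar p_a$. Let $\tilde e$ denote this loss on $B$, and set $\tilde e=R^2$ outside $\Omega_n$. By Lemma 2(a), as $k\to\infty$ the mean of $\tilde e$ on $B$ tends to $\Psi_R(\nu_x^{(n)})$, where

$$
\nu_x^{(n)}=\sum_a\pi_\tau\bar q_a(x)\delta_{\bar p_a(x)},\qquad x\in B .
$$

Class $a=(\tau,j)$ has at most $\lfloor k\pi_\tau\rfloor$ sites in total. Assign them to distinct agents of type $\tau$. An agent outputs its class-$a$ site when its observation lies in $A_a$, and outputs the origin in all unspecified cases. Sites of the same agent are mutually exclusive. Since $1-\sum p_j\le\prod(1-p_j)$, this is at least as good as independence.

Let $N(x)$ count the sites within $Rk^{-1/d}$ of $x$. By (12), for every $M>0$,

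$$
e(x)\le\tilde e(x)+R^2\mathbf 1\{N(x)>M\}+R^2M\sum_a|p_a(x)-\bar p_a(x)| .
$$

There are at most $Jk$ sites, so $|\{N>M\}|\le JV_dR^d/M$. Hence $\mathbb P[N(X)>M]\to0$ as $M\to\infty$, uniformly in $k$ and $n$. Furthermore,

$$
\limsup_k\int f\tilde e\le\mathbb E[\Psi_R(\nu^{(n)}_X)]+R^2\big(\|f-\bar f\|_1+\mathbb P[X\notin\Omega_n]\big).
$$

As $n\to\infty$, we have $\bar p_a\to p_a$ and $\bar q_a\to q_a$ almost everywhere, and $\bar f\to f$ in $L^1$. Let $k$, $n$ and $M$ tend to infinity in that order. Lemma 2(b) and bounded convergence give $\limsup_kT_R(k)\le\mathbb E[\Psi_R(\nu_X)]$. Thus $\limsup_kT_R(k)\le\kappa_R$.

### B. Converse

Fix $0<\varepsilon<1$. Choose $L$ so that at most a fraction $\varepsilon$ of $[0,L]^d$ lies within $R$ of its boundary. Choose $\Lambda\ge1$ with $h_R(\Lambda/L^d)\le\varepsilon R^2$, and put $\theta=\varepsilon/\Lambda$. Define

$$
\psi(\alpha,m)=\Psi_R\big(\alpha+(m/\varepsilon)\delta_\varepsilon\big).
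$$

By Lemma 2(b), $\psi$ is jointly convex, and it is Lipschitz in $m$ uniformly in $\alpha$.

For each $k$, take rules with $\int fe\le T_R(k)+1/k$. By bounded convergence we may assume that each rule takes finitely many values. Partition $\mathbb R^d$ into cubes $B$ of side $Lk^{-1/d}$. Write $A_{iz}=g_i^{-1}(\{z\})$ and $A_{iB}=g_i^{-1}(B)$.

**Step 1: Local upper levels.** For $x,z\in B$, put

$$
\chi(x)=\min\Big\{1,\frac{\Lambda/\varepsilon}{\sum_iP_x(A_{iB})}\Big\},\qquad v_{iz}(x)=\chi(x)P_x(A_{iz}).
$$

Then $\sum_i\sum_{z\in B}v_{iz}\le\Lambda/\varepsilon$, with equality where $\chi<1$.

Choose $F_{iz}\subset B$ of measure $\theta|B|$ on which $v_{iz}$ takes its largest values. Let $u_{iz}$ be the mean of $v_{iz}$ on $F_{iz}$. Since $v_{iz}\le u_{iz}$ off this set,

$$
\overline{v_{iz}}\le u_{iz},\qquad \overline{(v_{iz}-u_{iz})_+}\le\theta u_{iz}. \tag{13}
$$

Put $u_{iB}=\sum_{z\in B}u_{iz}$ and $u_B=\sum_iu_{iB}$. Call $B$ *crowded* if $u_B>\Lambda$. Call agent $i$ *heavy in $B$* if $B$ is not crowded and $u_{iB}>\varepsilon$, and *light in $B$* otherwise. An uncrowded cube has at most $\Lambda/\varepsilon$ heavy agents. By (13), $\chi<1$ on at most a fraction $\varepsilon$ of such a cube.

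**Step 2: A plan built from the rules.** Make each agent a type of probability $1/k$. If $i$ is heavy in $B$, give it the region $A_{iB}$ with the uniform density on $B$. If $i$ is light in $B$, give it the regions $A_{iz}$, $z\in B$, with the functions

$$
t_B\,\chi\,\mathbf 1_{F_{iz}}/|F_{iz}|,\qquad t_B=\min\{1,\Lambda/u_B\}.
$$

Only finitely many regions are nonempty, so this is a plan. Split its profile into heavy and light parts, $\alpha_x^k+\beta_x^k$, and let $m_k(x)=m(\beta_x^k)$. On $B$,

$$
\alpha_x^k=L^{-d}\sum_{i\text{ heavy}}\delta_{P_x(A_{iB})},\qquad
m_k=\frac{t_B}{\theta L^d}\sum_{i\text{ light}}\sum_{z\in B}v_{iz}\mathbf 1_{F_{iz}} .
$$

In particular,

$$
0\le m_k\le\frac\Lambda{\varepsilon\theta L^d},\qquad \bar m_k=t_BL^{-d}\sum_{i\text{ light}}u_{iB}. \tag{14}
$$

**Step 3: A bound on each cube.** For $x'\in B$, let $\zeta_k(x')$ be the mean over $x\in B$ of $\|f(\cdot|x)-f(\cdot|x')\|_{L^1(\mu)}$. We claim that

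$$
\psi\big(\alpha_{x'}^k,\bar m_k(x')\big)\le\bar e(x')+R^2\big(4\varepsilon+\Lambda\zeta_k(x')/\varepsilon\big). \tag{15}
$$

If $B$ is crowded, the left side is $\psi(0,\Lambda/L^d)$, which is at most $\varepsilon R^2$ by Lemma 2(e).

Otherwise, consider independent auxiliary agents whose laws do not depend on $x$. Agent $i$ outputs $z\in B$ with probability $P_{x'}(A_{iz})$ if it is heavy, and with probability $u_{iz}$ if it is light. With the remaining probability it outputs nothing. Let $e'(x)$ be their truncated loss, as in (11).

Suppose $\chi(x)=1$ and $x$ is farther than $Rk^{-1/d}$ from the boundary of $B$. Then (12) gives

$$
e(x)\ge e'(x)-R^2\sum_{i\text{ light}}\sum_{z\in B}(v_{iz}(x)-u_{iz})_+-\frac{R^2\Lambda}\varepsilon\|f(\cdot|x)-f(\cdot|x')\|_{L^1(\mu)}.
$$

The excluded points occupy a fraction at most $2\varepsilon$ of $B$. By (13), the double sum has mean at most $\theta\Lambda=\varepsilon$. Hence

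$$
\overline{e'}\le\bar e+R^2\big(3\varepsilon+\Lambda\zeta_k(x')/\varepsilon\big).
$$

An auxiliary agent can first draw a location in $B$ and then decide independently whether to be active. Conditioning on all the locations gives a configuration of sites. By the definition of $\Psi_R$ and Lemma 2(d),

$$
\overline{e'}\ge\Psi_R\Big(\alpha_{x'}^k+L^{-d}\sum_{i\text{ light}}\delta_{u_{iB}}\Big)\ge\psi\big(\alpha_{x'}^k,\bar m_k(x')\big)-\varepsilon R^2 .
$$

This proves (15).

The map $x\mapsto f(\cdot|x)$ is bounded and measurable into the separable space $L^1(\mu)$. Lebesgue's differentiation theorem for Bochner integrals therefore gives $\zeta_k\to0$ almost everywhere. Also $\zeta_k\le2$, and $\int f\bar e=\int\bar fe\le\int fe+R^2\|f-\bar f\|_1$. Integrating (15) yields

$$
\mathbb E\,\psi\big(\alpha_X^k,\bar m_k(X)\big)\le T_R(k)+4\varepsilon R^2+o(1). \tag{16}
$$

**Step 4: Removing the cube averages.** For every $h\in L^1(\mathbb R^d)$, the uniform bound in (14) gives

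$$
\int h\,(m_k-\bar m_k)=\int(h-\bar h)\,m_k\to0 .
$$

Thus $m_k-\bar m_k\to0$ weakly in $L^2(f\,dx)$. Pass to a subsequence along which $T_R(k)$ tends to its lower limit. By Mazur's lemma, every tail of this subsequence has finite convex combinations $\sum_k\lambda_k(m_k-\bar m_k)$ of arbitrarily small norm.

Mix the plans with these weights, and put $\alpha_x=\sum\lambda_k\alpha_x^k$ and $\beta_x=\sum\lambda_k\beta_x^k$. By (16), convexity and the Lipschitz property, the weights can be chosen so that

$$
\mathbb E\,\psi\big(\alpha_X,m(\beta_X)\big)\le\liminf_kT_R(k)+5\varepsilon R^2. \tag{17}
$$

Lemma 2(d) gives $\Psi_R(\alpha_x+\beta_x)\le\psi(\alpha_x,m(\beta_x))+\varepsilon R^2$. Since $\varepsilon$ is arbitrary, $\kappa_R\le\liminf_kT_R(k)$.

### C. Removing the truncation

Let $\kappa_\infty=\sup_R\kappa_R$. Then $\kappa_\infty\le\kappa$, and the converse gives $\kappa_\infty\le\liminf_k k^sD_{\rm opt}(k)$. The latter is finite by (2).

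Fix $0<\varepsilon<1$. Put $\Xi=C\varepsilon^{-s}(1+\|X\|)^{2+\delta}$, where $C\ge C_{d,\delta}$ is large enough that $\Xi\ge d(\varepsilon q_0(X))^{-s}$. Then $b_R:=\mathbb E[\Xi\mathbf 1\{\Xi>R^2\}]\to0$ as $R\to\infty$.

Let $k'=\lfloor(1-\varepsilon)k\rfloor$ agents use nearly optimal rules for $T_R(k')$. Let the others output the points of $S_{k-k'}$. By (2) and the inequality $\min\{t,\Xi\}\le\min\{t,R^2\}+\Xi\mathbf 1\{\Xi>R^2\}$,

$$
\limsup_kk^sD_{\rm opt}(k)\le(1-\varepsilon)^{-s}(\kappa_R+b_R).
$$

Similarly, mix any plan with a type of weight $\varepsilon$ whose only region is the whole observation space and whose density is $q_0$. The new profile is $(1-\varepsilon)\nu_x+\varepsilon q_0(x)\delta_1$. Lemma 2(c) bounds its value of $\Psi$ at $X$ by $\Psi_{\sqrt\Xi}((1-\varepsilon)\nu_X)\le\Xi$. Splitting according to whether $\Xi\le R^2$ and using Lemma 2(b), we get

$$
\kappa\le(1-\varepsilon)^{-s}\kappa_R+b_R .
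$$

Let $R\to\infty$ and then $\varepsilon\to0$ in both displays. This shows that $k^sD_{\rm opt}(k)\to\kappa_\infty=\kappa$. ∎

## Appendix C. Proof of Lemma 1

Let $N=1+\sum_jc(p_j)$. Both sides of the inequality scale as $L^3$, so we may assume $L=N$. We must show that $\mathbb EQ\ge N$.

Sweep from $0$ to $L$, processing coincident sites in any order and the added site at $L$ last. Let $A_t$ be the distance from $t$ to the last active site processed. Then $Q=\int_0^L3A_t^2\,dt$. Put $a=\mathbb EA_t$ and $v=\operatorname{Var}A_t$, and define the potential

$$
V(a,v)=a^3+3av-3a+(1-2v)_+^{3/2}.
$$

Between sites, $\dot a=1$ and $\dot v=0$, so $\dot V=3\mathbb EA_t^2-3$. At a site of reliability $p$, with $b=1-p$, the state jumps to

$$
a'=ba,\qquad v'=bv+pba^2 .
$$

We claim that

$$
V(a',v')-V(a,v)\le2c(p). \tag{18}
$$

The sweep starts and ends at $(a,v)=(0,0)$. So (18) implies $0\le\mathbb EQ-3L+2N$, which is the desired bound.

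To prove (18), use the identity

$$
(1-2v)_+^{3/2}=\max_{w\ge0}\Big\{\tfrac32w(1-2v)-\tfrac12w^3\Big\}.
$$

Let $w'$ be the maximizer for $v'$. For $v$, use the trial value $w=p(1+b)a+bw'\ge0$. With this choice the terms in $v$ cancel, and

$$
V(a',v')-V(a,v)\le(b^3-1+3pb^2)a^3+3pa+\tfrac32(w'-w)-3pba^2w'+\tfrac12(w^3-w'^3).
$$

Write $w'=(1+b)a+z$, so that $w=(1+b)a+bz$. Let $S=1+4b+b^2=6-6p+p^2$. The right side equals

$$
p\Big[3a+\tfrac32z-Sa^3-\tfrac32Sa^2z-\tfrac32(1+b)^2az^2-\tfrac12(1+b+b^2)z^3\Big].
$$

With $u=a+z/2=(pa+w')/2\ge0$, this is

$$
p\Big[3u-Su^3-\tfrac34(1+b^2)uz^2\Big]\le p\max_{u\ge0}(3u-Su^3)=\frac{2p}{\sqrt S}=2c(p).
$$

This proves (18). ∎

## Appendix D. Proof of Theorem 3

We need a form of the classical random-codebook estimate [3]–[5], and an approximation lemma.

**Lemma 3.** *Let $Z_1,Z_2,\dots$ be i.i.d. with density $w$. Let $x$ be a Lebesgue point of $w$ with $\underline w(x):=\inf_{\|z\|\le1+\|x\|}w(z)>0$. Then $k^s\mathbb E\min_{i\le k}\|x-Z_i\|^2=I_k+I_k'$, where*

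$$
I_k\to H_dw(x)^{-s},\qquad 0\le I_k\le4H_d\,\underline w(x)^{-s},\qquad 0\le I_k'\le k^s\int_2^\infty2r\,\mathbb P[\|Z_1\|>r/2]^k\,dr .
$$

*Proof.* Split $k^s\int_0^\infty2r\,\mathbb P[\|Z_1-x\|>r]^k\,dr$ at $r=2(1+\|x\|)$. Below this value, the ball of radius $r$ about $x$ and the ball of radius $1+\|x\|$ about $0$ contain a common ball of radius $r/2$. Therefore

$$
\mathbb P[\|Z_1-x\|>r]^k\le\exp\big(-k\,\underline w(x)V_d(r/2)^d\big).
$$

This gives the bound on $I_k$. After rescaling $r$ by $k^{1/d}$, dominated convergence gives its limit. Above the splitting value, $\|Z_1-x\|>r$ implies $\|Z_1\|>r/2$. ∎

Call a kernel *simple* if it has the form $(1-\varepsilon)\tilde q+\varepsilon q_0$, where $0<\varepsilon<1$ and $y\mapsto\tilde q(\cdot|y)$ takes finitely many values, each a compactly supported density.

**Lemma 4.** *The infima over kernels of $\mathbb E[\rho_q(X)^{-s}]$ and of $\mathbb E[q(X|Y)^{-s}]$ are unchanged if only simple kernels are allowed.*

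*Proof.* Compactly supported densities are dense among the densities in the separable space $L^1(\mathbb R^d)$. So any kernel $q$ is a limit in $L^1(dx\times P_Y)$ of finite-valued kernels $\tilde q_n$ with such values. Along a subsequence the convergence holds almost everywhere, and hence almost surely at $(X,Y)$.

For $q_n=(1-\varepsilon)\tilde q_n+\varepsilon q_0$, Fatou's lemma gives $\liminf\rho_{q_n}(X)\ge(1-\varepsilon)\rho_q(X)$. Both integrands are dominated by $(\varepsilon q_0(X))^{-s}$. So the upper limit of each functional along $q_n$ is at most $(1-\varepsilon)^{-s}$ times its value at $q$. ∎

**Achievability.** Fix a simple kernel $q$, and let each agent sample its output from $q(\cdot|Y_i)$. Given $X=x$, the outputs are i.i.d. with density $w_x=\int q(\cdot|y)P_x(dy)\ge\varepsilon q_0$. This is a mixture of finitely many fixed densities. Hence almost every $x$ is a Lebesgue point of $w_x$, and $w_x(x)=\rho_q(x)$.

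Apply Lemma 3. The bound on $I_k$ is at most a constant times $q_0(x)^{-s}$. Uniformly in $x$, the probability $\mathbb P[\|Z_1\|>1]$ is bounded away from one, and the tail of $Z_1$ decays polynomially. Thus $I_k'\to0$ uniformly. The normalized distortion therefore tends to $H_d\mathbb E[\rho_q(X)^{-s}]$. Lemma 4 gives $\limsup_k k^sD_{\rm com}(k)\le H_dK$, and in particular $\kappa\le H_dK$.

**From plans to kernels.** For any plan, the function $\sum_{\tau,j}\pi_\tau q_{\tau j}(x)\mathbf 1_{A_{\tau j}}(y)$ has $x$-integral at most one. Complete it to a kernel $q$ by adding a multiple of $q_0$. Then

$$
m(\nu_x)\le\rho_q(x). \tag{19}
$$

Lemma 2(f) now gives $\kappa\ge G_dK$. For a plan based on the augmented observation $(Y,U)$, averaging over $U$ again yields a kernel $q(x|y)$ satisfying (19).

**Converse.** Repeat the converse of Appendix B for the observation $(Y,U)$, restricting $T_R(k)$ to identical rules and choosing the same sets $F_{iz}$ for all $i$. In an uncrowded cube, $u_{iB}\le\Lambda/k$. So no agent is heavy once $k\ge\Lambda/\varepsilon$, and $\alpha_x=0$ in (17). Lemma 2(e) and (19) then give, after letting $\varepsilon\to0$,

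$$
\inf_q\mathbb E[h_R(\rho_q(X))]\le\liminf_kk^sD_{\rm com}(k).
$$

The functions $h_R$ and $h_\infty-h_R$ are nonincreasing, and $h_R(tm)\le t^{-s}h_R(m)$ for $0<t\le1$. Using the kernel $(1-\varepsilon)q+\varepsilon q_0$, we obtain

$$
H_dK\le(1-\varepsilon)^{-s}\,\mathbb E[h_R(\rho_q(X))]+\mathbb E\big[(h_\infty-h_R)(\varepsilon q_0(X))\big].
$$

The last term tends to zero as $R\to\infty$, by dominated convergence. Take the infimum over $q$, let $R\to\infty$, and let $\varepsilon\to0$. This gives $H_dK\le\liminf_kk^sD_{\rm com}(k)$. ∎

## Appendix E. Proof of Theorem 4(b)

Let

$$
\omega=\int_0^\infty c(e^{-t})\,dt=\int_0^1\frac{dp}{\sqrt{(3-p)^2-3}}=\ln\big(1+\sqrt{2/3}\big).
$$

### A. Upper bound

Fix a simple kernel $q$. Following [10], draw a unit-rate Poisson process $\{(z_l,t_l)\}$ on $\mathbb R\times(0,\infty)$. Let the observation $y$ select the point that minimizes $t_l/q(z_l|y)$. The minimum is a standard exponential variable, it is almost surely attained at a unique point, and the selected location has density $q(\cdot|y)$.

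Group together the observations that select the same point. Since $q$ is simple, only finitely many partitions can arise. Take these partitions as the types, with their probabilities as $\pi_\tau$ and their blocks as $A_{\tau j}$. Let $q_{\tau j}$ be the conditional density, given the type, of the location selected by block $j$. This defines a plan. Write $\rho(x)=\int c\,d\nu_x$.

If $A_l$ is the possibly empty set of observations that select point $l$, then

$$
\int h\rho=\mathbb E\sum_lh(z_l)\,c(P_{z_l}(A_l))\qquad\text{for every measurable }h\ge0 .
$$

The Mecke formula [12, Theorem 4.1] evaluates such an expected sum by inserting one point into the process and integrating against the intensity. It gives, for almost every $x$,

$$
\rho(x)=\int_0^\infty\mathbb E\,c\big(P_x(A(x,t))\big)\,dt,
$$

where $A(x,t)$ is the set of observations that select the inserted point $(x,t)$.

A given $y$ lies in $A(x,t)$ with probability $e^{-t/q(x|y)}$. Put $a(x)=\int q(x|y)^{-1}P_x(dy)$. Jensen's inequality, applied to $c$ and then to the exponential, gives

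$$
\rho(x)\ge\int_0^\infty c\Big(\int e^{-t/q(x|y)}P_x(dy)\Big)dt\ge\int_0^\infty c\big(e^{-ta(x)}\big)\,dt=\frac\omega{a(x)} .
$$

By (5),

$$
12\kappa\le\omega^{-2}\,\mathbb E[a(X)^2]\le\omega^{-2}\,\mathbb E[q(X|Y)^{-2}].
$$

Lemma 4, equation (8) and $G_1=1/12$ now give $\kappa\le\omega^{-2}\kappa_1$.

### B. Sharpness

Fix integers $2\le r<n$. Let $X$ be uniform on $(0,n]$. Let $Y$ be a uniformly random $r$-element subset of $\{1,\dots,n\}$ containing $\lceil X\rceil$. The posterior is uniform on a set of length $r$, so $\kappa_1=r^2/12$. Marginally, $Y$ is uniform over all $r$-element subsets, and

$$
P_x(A)=\frac nr\,\mathbb P[Y\in A,\ \lceil x\rceil\in Y].
$$

Take disjoint regions $A_j$ and points $x_j\in(0,n]$, ordered so that $p_j=P_{x_j}(A_j)$ is nonincreasing. The first $J$ points involve at most $J$ indices $\lceil x_j\rceil$. By disjointness and symmetry,

$$
\sum_{j\le J}p_j\le\frac nr\,\mathbb P[\min Y\le J]=\sum_{j\le\min\{J,n\}}\frac{\binom{n-j}{r-1}}{\binom{n-1}{r-1}}\le\sum_{j\le J}e^{-(j-1)(r-1)/n}.
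$$

For two nonincreasing sequences, domination of all partial sums implies domination of the sums of any increasing convex function. This is the Tomić–Weyl inequality [13]. Hence

$$
\sum_jc(p_j)\le\sum_{j\ge0}c\big(e^{-j(r-1)/n}\big)\le1+\frac{\omega n}{r-1}.
$$

Thus $\Pi\le1/n+\omega/(r-1)$ in (7), and

$$
\frac\kappa{\kappa_1}\ge\Big(\frac rn+\frac{\omega r}{r-1}\Big)^{-2}.
$$

With $n=r^2$ and $r\to\infty$, the right side tends to $\omega^{-2}$. ∎
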